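# A Short Proof of the Linear Convergence of the Iri-Imai Algorithm for Harmonically Convex Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang proved that the Iri-Imai algorithm converges linearly on harmonically convex programs with a known optimal value, a bounded feasible set and a strictly feasible point. This paper gives a short, self-contained proof of that theorem. With $m$ constraints and Zhang's barrier exponent $2m+1$, one application of the Cauchy-Schwarz inequality shows that the Hessian of the multiplicative barrier function controls all the error terms of a short step in any direction. The guaranteed decrease of the logarithmic barrier function per iteration improves from order $(\lambda+1)^{-4}$ to $1/(4(\lambda+2)^2)$, where $\lambda$ is the harmonic constant.

**Key Words:** Convex programming, Iri-Imai algorithm, multiplicative barrier function, harmonic convexity, linear convergence.

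## 1 Introduction

Shortly after Karmarkar (Ref. 1) introduced his potential function for linear programming, Iri and Imai (Ref. 2) proposed minimizing a convex, multiplicative version of it by Newton's method with line search. Iri (Ref. 3) showed that this method matches Karmarkar's iteration bound, and extended it to convex quadratic programming.

Zhang (Ref. 4) carried Iri's approach over to harmonically convex programs, a class also treated by Mehrotra and Sun (Ref. 5). In these programs, the Hessian of each function varies by at most a factor $\lambda$. His main result, Theorem 3.3 of Ref. 4, holds under the assumptions of Section 2 below, together with a strict convexity or rank condition. It states that, with barrier exponent $2m+1$, every iteration decreases the logarithmic barrier function by at least

$$\delta_Z:=\frac{1}{2(\lambda^2+9\lambda+16)(\lambda+1)^2},$$

and it gives the resulting iteration bound.

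Later, Sturm and Zhang studied a potential reduction method for harmonically convex programs (Ref. 6) and the complexity of the Iri-Imai method for linear programs (Ref. 7). Tütüncü (Ref. 8) gave a primal-dual variant for linear programs. For unconstrained problems, Karimireddy, Stich and Jaggi (Ref. 9) obtained the rate $1-\lambda^{-2}$ for a damped Newton method under a closely related stability condition on the Hessian. Their result does not apply here, because the barrier function does not inherit that condition. The only earlier proof of Zhang's theorem known to us is the original one.

We prove the theorem with the larger constant $1/(4(\lambda+2)^2)$ and without the strict convexity or rank condition. Most of the proof in Ref. 4 is spent on controlling the Newton step. It introduces the mean and the variance of the scaled constraint derivatives, solves a pair of equations for them and the objective derivative, and extracts bounds from the discriminant. It then derives two thresholds for the step length and estimates the Hessian of the logarithmic barrier function at an intermediate point. Three changes remove all of these steps:

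1. One Cauchy-Schwarz inequality, valid in every direction, absorbs the only negative term of the Hessian (Lemma 3.1).
2. The factors of the barrier function are compared by their values, so its Hessian is needed only at the current point (Lemma 3.2).
3. The trial step has a fixed length in the Hessian norm, so no upper bound on the Newton direction is needed.

Several ingredients come from earlier work. The comparison of the Newton direction with the direction to an optimal point is taken from Refs. 3 and 4, and Lemma 3.3 is a rearranged form of the estimate behind Theorem 3.1 of Ref. 4. The two-sided Taylor bound is used in Refs. 4 and 9. Quadratic bounds on the logarithm have been standard since Ref. 1. Lemma 3.1 is a quantitative form of the convexity of the multiplicative barrier function, which goes back to Ref. 2 in the linear case. We have not compared our argument with the full texts of Refs. 3 and 6-8, and we claim no priority for its individual inequalities.

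Section 2 states the assumptions and the algorithm. Section 3 contains the whole proof, which uses no result from the references. Section 4 concludes.

## 2 The Iri-Imai Algorithm for Harmonically Convex Programs

Let $m\ge1$, and let $g_0,-g_1,\dots,-g_m$ be twice continuously differentiable convex functions on $\mathbb R^n$. The problem is

$$(P)\qquad \min\ g_0(x)\quad\text{s.t.}\quad g_i(x)\ge0,\quad i=1,\dots,m.$$

Write $F$ for its feasible set, and put $F^\circ:=\{x: g_i(x)>0,\ 1\le i\le m\}$.

**Definition 2.1** A twice continuously differentiable convex function $f$ is *harmonically convex* with constant $\lambda>0$ if, in the positive semidefinite order,

$$\lambda^{-1}\nabla^2f(x)\preceq\nabla^2f(y)\preceq\lambda\nabla^2f(x)\qquad\text{for all }x,y.$$

We use the first four of the five assumptions of Ref. 4.

**Assumption 2.1** The optimal value of (P) is zero.

**Assumption 2.2** Each of $g_0,-g_1,\dots,-g_m$ is harmonically convex with constant $\lambda$.

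**Assumption 2.3** The set $F^\circ$ is nonempty.

**Assumption 2.4** The set $F$ is bounded.

Since $F$ is compact, (P) has an optimal point $x^*$, and there is $N>0$ with $g_i\le N$ on $F$ for $1\le i\le m$.

Put $q:=2m+1$. This is the exponent $m+l$, with $l=m+1$, of Zhang's theorem. The multiplicative and logarithmic barrier functions on $F^\circ$ are

$$G(x):=\frac{g_0(x)^q}{\prod_{i=1}^m g_i(x)},\qquad g(x):=\log G(x).$$

They control the objective through

$$g_0(x)^q\le N^mG(x).\tag{1}$$

Set $G:=0$ at all optimal points, and $G:=+\infty$ at all other points outside $F^\circ$. Then $G$ is lower semicontinuous and infinite outside the compact set $F$, so the minimum in Step 1 below is attained.

**The Iri-Imai Algorithm**

*The data are a nonoptimal point $x^0\in F^\circ$ and a tolerance $\epsilon\ge0$.*

**Step 0** Set $k:=0$.

**Step 1** Compute $\xi^k$ from $\nabla^2G(x^k)\xi^k=-\nabla G(x^k)$. Let $x^{k+1}$ minimize $G$ on the ray $\{x^k+t\xi^k:t\ge0\}$.

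**Step 2** Stop if $x^{k+1}$ is optimal or $G(x^{k+1})<\epsilon$. Otherwise increase $k$ by one and return to Step 1.

Lemma 3.2 will show that the equation in Step 1 has a unique solution.

## 3 Analysis

Fix a nonoptimal point $x\in F^\circ$, and put

$$\kappa:=\lambda+2,\qquad H:=\frac{\nabla^2G(x)}{G(x)}=\nabla g(x)\nabla g(x)^T+\nabla^2g(x).$$

All sums run over $i=1,\dots,m$. For a displacement $d\in\mathbb R^n$, let $a_i:=\nabla g_i(x)^Td/g_i(x)$ for $0\le i\le m$, and define the remainders $r_i$ by

$$\frac{g_0(x+d)}{g_0(x)}=1+a_0+r_0,\qquad \frac{g_i(x+d)}{g_i(x)}=1+a_i-r_i\quad(1\le i\le m).\tag{2}$$

All $r_i$ are nonnegative, by convexity. The descent rate, total remainder and total curvature of $d$ are

$$\begin{aligned}
s&:=-\nabla g(x)^Td=\sum a_i-qa_0,\\
r&:=qr_0+\sum r_i,\\
c&:=q\,\frac{d^T\nabla^2g_0(x)d}{g_0(x)}-\sum\frac{d^T\nabla^2g_i(x)d}{g_i(x)}\ \ge0.
\end{aligned}$$

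By Taylor's formula, $2r_i=|d^T\nabla^2g_i(y_i)d|/g_i(x)$ for some $y_i$ between $x$ and $x+d$. Assumption 2.2 therefore gives

$$c/\lambda\le 2r\le\lambda c.\tag{3}$$

Differentiating $g=q\log g_0-\sum\log g_i$ twice gives

$$d^THd=s^2-qa_0^2+\sum a_i^2+c.\tag{4}$$

The first lemma disposes of the negative term in (4).

**Lemma 3.1** For every $d$, we have $d^THd\ge\frac12\sum a_i^2+c$.

**Proof.** The $q=2m+1$ numbers

$$\frac{a_1}2,\ \frac{a_1}2,\ \dots,\ \frac{a_m}2,\ \frac{a_m}2,\ -s$$

have sum $qa_0$. By the Cauchy-Schwarz inequality, the sum of their squares is at least $qa_0^2$. That is, $qa_0^2\le\frac12\sum a_i^2+s^2$. Insert this in (4). □

It follows that every step which is short with respect to $H$ is feasible and obeys a quadratic bound.

**Lemma 3.2** If $\kappa\,d^THd\le1/16$, then $x+d\in F^\circ$ and

$$G(x+d)\le G(x)\exp(-s+\kappa\,d^THd).$$

Moreover, $H$ is positive definite.

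**Proof.** By (3) and Lemma 3.1,

$$\sum a_i^2+2r\le\sum a_i^2+\lambda c\le\kappa\,d^THd\le\frac1{16}.\tag{5}$$

Put $u_0:=a_0+r_0$, and $u_i:=a_i-r_i$ for $i\ge1$. For $i\ge1$, (5) shows that $|a_i|$ and $r_i$ are at most $1/4$. Hence

$$u_i\ge-\tfrac12,\qquad u_i^2=a_i^2+r_i(r_i-2a_i)\le a_i^2+r_i.$$

By (2), $x+d\in F^\circ$. Thus $g_0(x+d)\ge0$, and so $0\le1+u_0\le\exp(u_0)$.

For $u\ge-1/2$ we have $1+u\ge\exp(u-u^2)$. Indeed, $\log(1+u)-u+u^2$ vanishes at $0$, and its derivative $u(1+2u)/(1+u)$ has the sign of $u$ for $u>-1/2$. Therefore

$$\begin{aligned}
\frac{G(x+d)}{G(x)}=\frac{(1+u_0)^q}{\prod_{i=1}^m(1+u_i)}
&\le\exp\Big(qu_0-\sum u_i+\sum u_i^2\Big)\\
&=\exp\Big(-s+r+\sum u_i^2\Big)\le\exp\Big(-s+\sum a_i^2+2r\Big),
\end{aligned}$$

and (5) gives the stated bound.

Finally, if $d^THd\le0$, then the first part applies to every multiple of $d$. So $x+td\in F$ for all $t$, and Assumption 2.4 forces $d=0$. □

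Next we exhibit one direction whose descent rate is large compared with its length.

**Lemma 3.3** For $d=x^*-x$, we have $s\ge2$ and $d^THd\le\kappa s^2$.

**Proof.** Since $g_0(x^*)=0$ and $g_i(x^*)\ge0$, (2) gives $-a_0=1+r_0$, and $a_i\ge r_i-1$ for $i\ge1$. Summing, we get $s\ge q-m+r\ge2+r$. Hence, by (3),

$$c\le2\lambda r\le\lambda s^2.$$

Since $a_i\ge-1$ for $i\ge1$, and $-qa_0\ge q>2m$, we also have

$$\sum|a_i|\le\sum(a_i+2)\le\sum a_i-qa_0=s.$$

Thus $\sum a_i^2\le s^2$, and (4) gives $d^THd\le s^2+s^2+\lambda s^2$. □

The main result now follows.

**Theorem 3.1** Let (P) satisfy Assumptions 2.1-2.4, let $q=2m+1$, and put

$$\delta:=\frac1{4(\lambda+2)^2}.$$

From any nonoptimal $x^0\in F^\circ$, the Iri-Imai algorithm is well defined, and every iteration satisfies

$$G(x^{k+1})\le\exp(-\delta)\,G(x^k).\tag{6}$$

Moreover, for any $p>0$, an iterate $x^k$ satisfies $g_0(x^k)<2^{-p}$ as soon as

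$$k>4(\lambda+2)^2\big[(2m+1)\,p\log2+m\log N+g(x^0)\big].\tag{7}$$

**Proof.** Let $x=x^k\in F^\circ$ be nonoptimal. By Lemma 3.2, the Newton direction $\xi=-H^{-1}\nabla g(x)$ exists, and $s=\xi^THd$ for every $d$. Put $h:=\xi^TH\xi$. For $d=x^*-x$, the Cauchy-Schwarz inequality and Lemma 3.3 give

$$0<s^2\le h\;d^THd\le h\kappa s^2,$$

so $h\ge1/\kappa$.

Now take $d=t\xi$ with $t:=\sqrt{\delta/(\kappa h)}$. For this displacement,

$$\kappa\,d^THd=\delta\le\frac1{16},\qquad s=th=\sqrt{\frac{\delta h}{\kappa}}\ge\frac{\sqrt\delta}{\kappa}=2\delta.$$

Lemma 3.2 gives $G(x+t\xi)\le\exp(-\delta)G(x)$. The line search does at least as well, which proves (6). In particular $G(x^{k+1})$ is finite, so $x^{k+1}$ is optimal or lies in $F^\circ$.

By (1) and (6), $g_0(x^k)^q\le N^m\exp(g(x^0)-k\delta)$. Under (7), the right-hand side is less than $2^{-qp}$. □

**Remark 3.1** Theorem 3.1 contains both parts of Theorem 3.3 of Ref. 4. For the rate, note that $4(\lambda+2)^2\le16(\lambda+1)^2<1/\delta_Z$, so $\delta>\delta_Z$ for every $\lambda>0$. At $\lambda=1$ the two constants are $1/36$ and $1/208$. In the notation of Ref. 4, the iteration bound (7) reads

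$$\mathcal O\big((mp+m\log N+g(x^0))(\lambda+1)^2\big),$$

where the original has $(\lambda+1)^4$. If $\epsilon\le2^{-qp}N^{-m}$, then (1) shows that an earlier stop also delivers $g_0<2^{-p}$.

**Remark 3.2** Exact line search is not needed. The proof applies to any step that reduces $G$ at least as much as the explicit step $t=\sqrt{\delta/(\kappa h)}$.

**Remark 3.3** It suffices to impose Assumption 2.2 on pairs of points of $F$. Then (3) holds whenever $x+d\in F$, which covers Lemma 3.3. In Lemma 3.2, suppose that the segment from $x$ to $x+d$ leaves $F^\circ$. Its first point $x+\theta d$ outside $F^\circ$ lies in $F$. The proof of the lemma, applied to $\theta d$, puts this point in $F^\circ$, a contradiction. So $x+d\in F^\circ$, and the rest of the argument is unchanged.

## 4 Conclusions

Under Assumptions 2.1-2.4, the linear convergence of the Iri-Imai algorithm rests on two estimates of the quadratic form (4). The lower estimate holds in every direction and makes short steps safe. The upper estimate holds in the direction of an optimal point and shows that some short step makes progress. The Newton equation enters only in the final proof, and harmonic convexity enters only through (3).

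Each side of (3) is used once and costs one factor $\lambda+2$, which accounts for the quadratic dependence on $\lambda$ in (7). We do not claim that this dependence is optimal for exact line search.

## References

1. KARMARKAR, N., *A New Polynomial-Time Algorithm for Linear Programming*, Combinatorica, Vol. 4, pp. 373-395, 1984.

2. IRI, M., and IMAI, H., *A Multiplicative Barrier Function Method for Linear Programming*, Algorithmica, Vol. 1, pp. 455-482, 1986.

3. IRI, M., *A Proof of the Polynomiality of the Iri-Imai Method*, Journal of Complexity, Vol. 9, pp. 269-290, 1993.

4. ZHANG, S., *Convergence Property of the Iri-Imai Algorithm for Some Smooth Convex Programming Problems*, Journal of Optimization Theory and Applications, Vol. 82, pp. 121-138, 1994.

5. MEHROTRA, S., and SUN, J., *An Interior Point Algorithm for Solving Smooth Convex Programs Based on Newton's Method*, Contemporary Mathematics, Vol. 114, pp. 265-284, 1990.

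6. STURM, J. F., and ZHANG, S., *A Potential Reduction Method for Harmonically Convex Programming*, Journal of Optimization Theory and Applications, Vol. 84, pp. 181-205, 1995.

7. STURM, J. F., and ZHANG, S., *New Complexity Results for the Iri-Imai Method*, Annals of Operations Research, Vol. 62, pp. 539-564, 1996.

8. TÜTÜNCÜ, R. H., *A Primal-Dual Variant of the Iri-Imai Algorithm for Linear Programming*, Mathematics of Operations Research, Vol. 25, pp. 195-213, 2000.

9. KARIMIREDDY, S. P., STICH, S. U., and JAGGI, M., *Global Linear Convergence of Newton's Method without Strong-Convexity or Lipschitz Gradients*, arXiv:1806.00413, 2018.
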